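\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\popt}{\pi_{\mathrm{opt}}}
\newcommand{\pint}{p_{\mathrm{int}}}

\title{A Short Proof of Deviation Bounds for\\ Causal Discovery on Sparse Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Chevalley, Mehrjou and Schwab on the \emph{false-negative rate} (FNR) of a score-optimal causal order. It states that on sparse Erd\H{o}s--R\'enyi graphs with $d$ nodes and random interventions, the FNR concentrates at rate $O(\log d/\sqrt d)$. We give a short proof whose only concentration tool is McDiarmid's inequality for fair coins. Two independent instances are fixed, and their coordinates are exchanged at random. Only $O(d)$ coins matter, and every resulting graph lies inside one sparse graph, so no exceptional event is needed. We also find that the locality hypothesis of the original theorem is too strong to hold on all graphs, while the conclusion is false if it is simply dropped. Our proof therefore works under a weaker stability condition. This condition follows from the original hypotheses. Under full interventional faithfulness, we also verify it without any locality hypothesis for the lexicographic optimizer when the mean degree is below $1/2$.
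\end{abstract}

\section{Introduction}

Perturbation experiments, such as gene knockout screens, intervene on many variables one at a time. The observed shifts in distribution can be used to sort the variables from causes to effects. When only some variables are perturbed, the estimated order reverses some of the true edges. One would like to know how much this error varies from one system and one experiment to the next.

\citet{cms} study this question for the order that maximizes the Intersort score. Their main result, Theorem~9, concerns Erd\H{o}s--R\'enyi directed acyclic graphs (DAGs) with edge probability $c/d$. It bounds the deviations of the number $f$ of reversed edges at scale $\sqrt d\log d$, and those of the FNR $g=f/|E|$ at scale $\log d/\sqrt d$. The proof derives two Lipschitz lemmas from an orientation criterion of \citet{csm}. It then applies the Bernstein form of the typical bounded differences inequality of \citet{warnke}, once to $f$ and once to $g$. This requires a good event, typical and worst-case Lipschitz constants, compensation parameters and a variance computation.

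Our proof replaces these ingredients by three observations. First, under the original hypotheses $f$ has a closed form, which makes its Lipschitz constants evident. Second, given two independent instances, exchanging their coordinates leaves a function of $O(d)$ fair coins whose \emph{worst-case} differences are small. Third, the bound for $g$ follows from the bound for $f$ by a one-line identity. We obtain both inequalities for every $c>0$, without the linear term in the denominators of their exponents. The argument also accounts for the randomness of the topological order, which the original proof holds fixed.

The hypotheses need some care. The original theorem assumes that an intervention affects only the orientations of the edges at its target. No exact maximizer has this property on every DAG (Remark~\ref{rem:star}), so a proof that needed it literally would be vacuous for a uniformly random topological order. We therefore use it only to derive a weaker property, \emph{stability}, and prove the theorem for every stable error. Table~\ref{tab:summary} lists the cases.

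\begin{table}[t]
\centering
\caption{\textbf{Summary of theoretical results.} Status of the deviation bounds for $f$ and $g$ when $p_e=c/d$.}
\label{tab:summary}
\small
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Hypothesis on the optimizer} & \textbf{Deviation bounds} & \textbf{Reference}\\
\midrule
Stability & hold for all $c>0$ & Theorem~\ref{thm:main}\\
The assumptions of \citet{cms} & hold for all $c>0$ & Theorem~\ref{thm:main}\\
Full faithfulness, lexicographic ties, no locality & hold for $c<1/2$ & Proposition~\ref{prop:lex}\\
Arbitrary deterministic ties, no locality & can fail for every $c>0$ & Proposition~\ref{prop:false}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}

Early theory for interventional causal discovery counts the experiments needed to identify a worst-case graph \citep{eberhardt}. Average-case results on random DAGs were obtained by \citet{katz} for interventional Markov equivalence classes and by \citet{csm} for causal orders. The deviation bounds considered here, and the idea of controlling the error through node degrees, are due to \citet{cms}. We know of no other proof of their theorem.

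A separate line of work extends the inequality of \citet{mcdiarmid} to functions whose differences are only usually small \citep{kutin,warnke,combes}. The extension argument of \citet{combes} is short, but applied directly to the edge indicators it charges all $\binom d2$ pairs and gives width $d\log d$ for $f$. \citet{bblm} use the entropy method to bound the $q$-th moment of a function by $\sqrt q$ times a moment of its random sensitivity. Our Lemma~\ref{lem:copies} is an inequality of this kind, in a special case where monotonicity allows an elementary proof.

The devices we use are classical. Exchanging coordinates with an independent copy is the symmetrization of \citet{vc}, used for concentration by, among others, \citet{panchenko} and \citet{kontorovich}. The passage from moments to tails is also standard. What we add is the observation that, on a sparse random graph, symmetrization deals with the absent edges and the large degrees in one step. Our supplementary result on lexicographic ties uses the scheduling theorem of \citet{sidney}, which plays no part in the main proof.

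\section{Definitions and Notations}

Let $\cG=(V,E)$ be a DAG on $V=\{1,\dots,d\}$. Each DAG comes with a structural causal model (SCM) for variables $X_1,\dots,X_d$ and an intervention at each node. These are fixed but otherwise arbitrary. The set of intervened nodes is $\cI$, and its indicators $I_1,\dots,I_d$ are independent $\mathrm{Bernoulli}(\pint)$ variables. For $i\ne j$, let $D_{ij}\ge0$ be the statistical distance between the observational law of $X_j$ and its law under the intervention on $i$. In particular, $D_{ij}=0$ unless $j$ is a descendant of $i$.

An order is a permutation $\pi$ that puts node $i$ in position $\pi(i)$. For constants $\lambda>\epsilon>0$, the score of \citet{csm} is
\begin{equation}\label{eq:score}
S(\pi)=\sum_{\pi(i)<\pi(j)}w_{ij},
\qquad
w_{ij}=I_i\bigl(D_{ij}-\epsilon+\lambda d\,\one\{D_{ij}>\epsilon\}\bigr).
\end{equation}
Given a maximizer $\popt$ of $S$, the topological error and the FNR are
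\[
f=\#\{(i,j)\in E:\popt(i)>\popt(j)\},
\qquad
g=f/|E|,
\]
with $g=0$ if $E$ is empty. We write $\|W\|_q=(\EE|W|^q)^{1/q}$, and logarithms are natural.

\begin{assumption}[$\epsilon$-Interventional faithfulness]\label{ass:faith}
For $i\in\cI$, either $D_{ij}>\epsilon$ holds exactly for the descendants $j$ of $i$ (the \emph{full} version), or it holds exactly for the children $j$ of $i$ (the \emph{restricted} version).
\end{assumption}

\section{Theoretical Results}

The original theorem has two further hypotheses. The first is Assumption~2 of \citet{cms}, and the second is adopted in their Section~4.2. All proofs are in Appendix~\ref{app:proofs}.

\begin{assumption}[Deterministic tie-breaking]\label{ass:tie}
The maximizer $\popt$ is selected by a deterministic rule from the data that define the score, namely $\cI$ and $(D_{ij})_{i\in\cI,\,j\ne i}$.
\end{assumption}

This covers every rule that picks an element from the set of maximizers, including the lexicographic rule. We have made explicit that the rule does not see the unknown graph. The theorem would be false otherwise (Proposition~\ref{prop:false}). In particular, for $\cI=\emptyset$ the rule returns an order $\pi_0$ that does not depend on $\cG$.

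\begin{assumption}[Parents-only local influence]\label{ass:local}
Flipping $I_k$ does not change the orientation that $\popt$ gives to any edge not incident to $k$.
\end{assumption}

To find the orientation of an edge, we may thus switch off all interventions except those at its two ends. A single exchange argument settles what remains.

\begin{lemma}[Closed form of the error]\label{lem:closed}
Under Assumptions~\ref{ass:faith}--\ref{ass:local},
\[
f=\sum_{(i,j)\in E}(1-I_i)(1-I_j)\,\one\{\pi_0(i)>\pi_0(j)\}.
\]
\end{lemma}

\begin{remark}\label{rem:star}
For $d\ge3$, Assumptions~\ref{ass:faith}--\ref{ass:local} cannot hold on every DAG. Let $j$ be the first node of $\pi_0$, and let $\cG$ consist of $n\ge2$ edges into $j$. With no intervention, $f=n$. If only one parent $k$ is intervened on, then $w_{kj}>0$ and $w_{kv}=-\epsilon$ for all other $v$. Every maximizer then ends with $k,j$, so $f=0$. Thus flipping $I_k$ changes $f$ by $n$, although $k$ has no ancestor and only one descendant. The same example contradicts Lemmas~3 and~4 of \citet{cms} as statements about arbitrary DAGs. We use none of their lemmas.
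\end{remark}

\subsection{Setting I: Sparse Erd\H{o}s--R\'enyi Graphs}

Fix $c>0$, and let $d\ge\max\{2,c\}$, so that $p_e=c/d$ is a probability. The \emph{skeleton} $H$ contains each pair of nodes independently with probability $p_e$. Each node has a time $T_k$, and edges point from earlier to later nodes, with equal times ordered by label. Independent uniform times in $[0,1]$ give a uniformly random topological order. The choice $T_k=k$ gives the fixed order used in the original proof. Our results hold in both models.

An \emph{instance} $\omega$ consists of the node variables $Y_k=(I_k,T_k)$ and the $\binom d2$ edge indicators of $H$. All these coordinates are independent. Throughout, $U=H\cup H'$ is the union of the skeletons of two independent instances, and $|U|$ is its number of edges.

\begin{definition}[Stability]\label{def:stable}
Let $L\ge0$ be a function of undirected graphs on $V$ that does not decrease when edges are added. A function $h(\omega)$ is \emph{$L$-Lipschitz} if, at every instance with skeleton $H$, changing one $Y_k$ or deleting one edge changes $h$ by at most $L(H)$. For $A\ge1$, it is \emph{$A$-stable} if it is $L$-Lipschitz for some such $L$ with
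\[
\log\EE\,e^{L(U)/A}\le A+\log d .
\]
\end{definition}

The basic example is the maximum degree. A binomial variable $W$ satisfies $\log\EE e^W\le(e-1)\EE W\le2\EE W$. The degrees of $U$ are binomial with mean at most $2c$, and $|U|$ is binomial with mean at most $cd$. Bounding a maximum of $d$ exponentials by their sum gives
\begin{equation}\label{eq:binom}
\log\EE\,e^{\deg_{\max}(U)}\le4c+\log d,
\qquad
\log\EE\,e^{|U|}\le2cd .
\end{equation}
Hence every $\deg_{\max}$-Lipschitz function is $(1+4c)$-stable. In particular, the Lipschitz estimates on which the original proof rests imply stability.

\begin{lemma}[Two-copy moment bound]\label{lem:copies}
If $h$ is bounded and $L$-Lipschitz, then for every $q\ge2$,
\[
\|h-\EE h\|_q\le2\sqrt q\;\bigl\|L(U)\sqrt{d+|U|}\,\bigr\|_q .
\]
\end{lemma}

For a stable function and $q=O(\log d)$, the right-hand side is $O(\sqrt{qd}\log d)$. Markov's inequality then gives the main theorem.

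\begin{theorem}[Deviation bounds in the sparse regime]\label{thm:main}
Fix $c,K>0$. Suppose that Assumptions~\ref{ass:faith}--\ref{ass:local} hold, in which case put $A=1+4c$, or more generally that $f$ is $A$-stable. There is a constant $C=C(c,K,A)$ such that the following hold for every $t>0$.
\begin{enumerate}
\item \textbf{Unnormalized error.}
\[
\PP\bigl(|f-\EE f|\ge t\bigr)\le d^{-K}+2\exp\Bigl(-\frac{t^2}{C\,d\log^2d}\Bigr).
\]
\item \textbf{Normalized error.}
\[
\PP\bigl(|g-\EE g|\ge t\bigr)\le d^{-K}+2\exp\Bigl(-\frac{d\,t^2}{C\log^2d}\Bigr).
\]
\end{enumerate}
\end{theorem}

Theorem~9 of \citet{cms} has the same form, with denominators $2c_1d\log^2d+\frac23c_2t\log d$ and $c_3\log^2d+\frac23c_4t\log d$. It follows by taking $2c_1=c_3=C$ and any $c_2,c_4>0$. As in the original proof, the constants depend on $c$ and $K$, but not on $d$, $t$ or $\pint$. The term $d^{-K}$ now appears because we use moments only up to order $2+K\log d$.

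\subsection{Setting II: Generalized Barab\'asi--Albert Graphs}

The companion result for Barab\'asi--Albert graphs \citep[Theorem~11]{cms} conditions on the graph and is already a direct application of McDiarmid's inequality. We keep that argument and only sum the squared degrees more carefully.

\begin{theorem}[Deviation bounds given the graph]\label{thm:ba}
Fix a DAG with maximum degree $\Delta\ge1$. Suppose that flipping $I_k$ changes $f$ by at most $\deg(k)$ for every $k$, as it does under Assumption~\ref{ass:local}. Then for every $t>0$,
\[
\PP\bigl(|f-\EE f|\ge t\bigr)\le2e^{-t^2/(|E|\Delta)},
\qquad
\PP\bigl(|g-\EE g|\ge t\bigr)\le2e^{-|E|t^2/\Delta}.
\]
\end{theorem}

The original inequalities concern graphs with $|E|=md$ and $\Delta\le m+C'd^{\beta}$, where $\beta=1/(\gamma-1)$ and $\gamma>2$ is the degree exponent. Both follow because $|E|\le d\Delta/2$. On these graphs the deviation width of $g$ improves from $O(d^{\beta-1/2})$ to $O(d^{(\beta-1)/2})$, which vanishes for every $\gamma>2$.

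\section{Limitations}

Like the original theorem, Theorem~\ref{thm:main} has a hypothesis on the sensitivity of the optimizer. We do not prove the bounds from faithfulness and deterministic tie-breaking alone, and Proposition~\ref{prop:false} shows that this is impossible. Its counterexamples use specially chosen tie-breaking rules. For the lexicographic rule, Proposition~\ref{prop:lex} removes the sensitivity hypothesis under full faithfulness when $c<1/2$. We do not know whether the bounds hold for that rule at larger $c$, or under restricted faithfulness. We do not address the dense regime or the bounds on the mean in \citet{cms}.

\section{Conclusion}

The deviation bounds for sparse random DAGs follow from McDiarmid's inequality once two independent instances are compared. The proof uses one property of the optimizer: its sensitivity is bounded by a monotone graph parameter of logarithmic size. Establishing this property for practical ordering algorithms would give them the same guarantees.

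\appendix

\section{Theorems from the Literature}

We use the bounded differences inequality together with the exponential moment bound from which it is derived.

\begin{theorem}[Bounded differences, \citealp{mcdiarmid}]\label{thm:mcd}
Let $F$ be a function of finitely many independent variables. Suppose that changing variable $a$ changes $F$ by at most $b_a$. Then for all real $\theta$ and all $t>0$,
\[
\log\EE\,e^{\theta(F-\EE F)}\le\frac{\theta^2}{8}\sum_ab_a^2,
\qquad
\PP\bigl(|F-\EE F|\ge t\bigr)\le2\exp\Bigl(-\frac{2t^2}{\sum_ab_a^2}\Bigr).
\]
\end{theorem}

The next result is needed only for Proposition~\ref{prop:lex}. Consider a finite partial order with positive weights $z_v$. A linear extension $\pi$ is \emph{optimal} if it minimizes $\sum_vz_v\pi(v)$. A set is \emph{initial} if it contains all predecessors of its elements. Among the nonempty initial sets of largest average weight, those that are minimal under inclusion are called \emph{blocks}.

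\begin{theorem}[Decomposition for unit processing times, \citealp{sidney}]\label{thm:sidney}
A linear extension is optimal if and only if it consists of an optimal ordering of a block, followed by an optimal ordering of the remaining elements.
\end{theorem}

\section{Additional Theoretical Results}

These results describe the scope of Theorem~\ref{thm:main} and are not used in its proof. A \emph{run} of an order is a maximal string of consecutive nodes outside $\cI$. Write $k\prec v$ if $k\in\cI$ and $v$ is a descendant of $k$. This is a strict partial order.

\begin{lemma}[Structure of the maximizers]\label{lem:structure}
\leavevmode
\begin{enumerate}
\item[(a)] Permuting a run preserves the score. If the run containing $v$ in a maximizer is directly preceded by $u$, then $D_{uv}\ge\epsilon$.
\item[(b)] Under full faithfulness, the maximizers are the optimal linear extensions of $\prec$ for the weights $z_v=2-I_v$.
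\end{enumerate}
\end{lemma}

\begin{proposition}[Stability of the lexicographic optimizer]\label{prop:lex}
Assume full faithfulness and $c<1/2$. Let $\popt$ be the maximizer whose list $(\pi^{-1}(1),\dots,\pi^{-1}(d))$ is lexicographically first. Then $f$ is $A$-stable for some $A=A(c)$, so Theorem~\ref{thm:main} applies.
\end{proposition}

\begin{proposition}[The hypotheses cannot be dropped]\label{prop:false}
Fix $c>0$ and $0<\pint<1$. In each of the following cases there are SCMs and a deterministic choice of maximizer for which neither $(f-\EE f)/d$ nor $g-\EE g$ tends to $0$ in probability.
\begin{enumerate}
\item[(a)] Assumption~\ref{ass:tie} holds, together with either prescribed version of Assumption~\ref{ass:faith}.
\item[(b)] Full faithfulness and Assumption~\ref{ass:local} hold, but the tie-breaking rule may inspect $\cG$.
\end{enumerate}
\end{proposition}

\section{Proofs}\label{app:proofs}

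\subsection{Proof of the main theorem}

For a bounded random variable $W\ge0$ and $r\ge1$, we have
\begin{equation}\label{eq:moment}
\|W\|_r\le r+\log\EE\,e^W .
\end{equation}
Indeed, with $b=\log\EE e^W\ge0$, the inequality $(W-b)_+^r\le r^re^{W-b}$ gives $\|(W-b)_+\|_r\le r$.

\begin{proof}[Proof of Lemma~\ref{lem:closed}]
Fix $(i,j)\in E$. By Assumption~\ref{ass:local}, we may set $I_k=0$ for all $k\notin\{i,j\}$ without changing the orientation of this edge. If $I_i=I_j=0$, the selected order is now $\pi_0$.

Otherwise, take any order with $j$ before $i$, and move $i$ directly in front of $j$. The score increases by $\sum_v(w_{iv}-w_{vi})$, where $v$ ranges over the nodes that $i$ passes. The term $v=j$ is at least $\lambda dI_i+\epsilon I_j$, by faithfulness and $D_{ji}=0$. Every other term is at least $-\epsilon I_i$, since $I_v=0$. The increase is therefore at least $(\lambda-\epsilon)dI_i+\epsilon I_j>0$, so every maximizer puts $i$ before $j$.
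\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:copies}]
Let $\omega,\omega'$ be independent instances, and give each coordinate $a$ an independent fair sign $s_a$. Let $\omega^s$ take coordinate $a$ from $\omega$ if $s_a=1$, and from $\omega'$ otherwise. Put
\[
F=h(\omega^s)-h(\omega^{-s}).
\]
The pair $(\omega^s,\omega^{-s})$ has the same law as $(\omega,\omega')$, so Jensen's inequality gives $\|h-\EE h\|_q\le\|F\|_q$.

Now fix $\omega$ and $\omega'$. As a function of $s$, $F$ is odd and hence has mean zero. It depends only on the signs of the $d$ nodes and of the $|U|$ edges of $U$. Every $\omega^s$ has its skeleton inside $U$, so flipping one sign changes $F$ by at most $2L(U)$. Put $\sigma=L(U)\sqrt{d+|U|}$. If $\sigma=0$, then $F=0$. Otherwise, Theorem~\ref{thm:mcd} with $\theta=\pm\sqrt q/\sigma$ gives $\EE_s\,e^{\sqrt q|F|/\sigma}\le2e^{q/2}\le e^q$. By \eqref{eq:moment},
\[
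(\EE_s|F|^q)^{1/q}\le\frac{\sigma}{\sqrt q}\,(q+q)=2\sqrt q\,\sigma .
\]
Raise this to the power $q$ and average over $\omega,\omega'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under Assumptions~\ref{ass:faith}--\ref{ass:local}, $f$ is the sum in Lemma~\ref{lem:closed}. Changing $Y_k$ affects only the terms of the edges at $k$, and deleting an edge removes one term. So $f$ is $\deg_{\max}$-Lipschitz, and hence $(1+4c)$-stable by \eqref{eq:binom}. It remains to treat an $A$-stable $f$. Below, $C_1$ and $C_2$ depend only on $c,K,A$, and $2\le q\le q_*:=2+K\log d$.

\smallskip\noindent
\textbf{Step 1. Moments.}
Let $h$ be bounded and $A$-stable. Lemma~\ref{lem:copies} and Cauchy--Schwarz, followed by \eqref{eq:moment} and \eqref{eq:binom}, give
\begin{align*}
\|h-\EE h\|_q
&\le2\sqrt q\,\|L(U)\|_{2q}\,\bigl\|d+|U|\bigr\|_q^{1/2}\\
&\le2\sqrt q\,A(2q+A+\log d)\sqrt{d+q+2cd}
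\;\le\;C_1\sqrt{qd}\,\log d .
\end{align*}
This applies to $h=f$, and also to $h=|E|$ with $L\equiv1$.

\smallskip\noindent
\textbf{Step 2. Normalization.}
Let $\mu=\EE|E|=c(d-1)/2\ge cd/4$. Since $f=g|E|$,
\begin{equation}\label{eq:ratio}
\mu g=f-g\,(|E|-\mu).
\end{equation}
As $0\le g\le1$, it follows that
\[
\mu\|g-\EE g\|_q\le\|f-\EE f\|_q+2\bigl\||E|-\mu\bigr\|_q\le3C_1\sqrt{qd}\,\log d .
\]

\smallskip\noindent
\textbf{Step 3. Tails.}
Let $Z$ be either $(f-\EE f)/(\sqrt d\log d)$ or $\sqrt d\,(g-\EE g)/\log d$. We have shown that $\|Z\|_q\le C_2\sqrt q$ for $2\le q\le q_*$. Given $z>0$, put $x=(z/(eC_2))^2$. If $x\ge2$, Markov's inequality with $q=\min\{x,q_*\}$ gives
\[
\PP(|Z|\ge z)\le(C_2\sqrt q/z)^q\le e^{-q}\le d^{-K}+2e^{-x/3}.
\]
If $x<2$, the last expression exceeds $1$, so the bound still holds. Both claims follow with $C=3e^2C_2^2$.
\end{proof}

\subsection{Proofs of the remaining results}

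\begin{proof}[Proof of Theorem~\ref{thm:ba}]
Apply Theorem~\ref{thm:mcd} to $I_1,\dots,I_d$, using $\sum_k\deg(k)^2\le2|E|\Delta$. For $g$, replace $t$ by $|E|t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
(a) All weights $w_{ij}$ with $i\notin\cI$ vanish, so permuting a run has no effect. Moving $v$ directly in front of $u$ changes the score by $-w_{uv}$, which is positive if $D_{uv}<\epsilon$.

(b) Suppose that an order puts $j$ before $i$ although $i\prec j$, and choose such a pair at the smallest distance. No node $v$ between them satisfies $j\prec v$, since $i\prec v$ would then give a closer pair. Move $j$ directly behind $i$. The weights $w_{jv}$ removed from the score are nonpositive. The weights added are $w_{ij}>\lambda d$ and fewer than $d$ others, each at least $-\epsilon$. The score increases, so every maximizer extends $\prec$. On linear extensions,
\[
S(\pi)=\sum_{k\prec v}(w_{kv}+\epsilon)-\epsilon\sum_{k\in\cI}\bigl(d-\pi(k)\bigr).
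\]
Since $\sum_v\pi(v)$ is constant, maximizing $S$ amounts to minimizing $\sum_v(2-I_v)\pi(v)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lex}]
\textbf{Step 1. Blocks.}
Use the partial order and weights of Lemma~\ref{lem:structure}(b). Let $\rho$ be the largest average weight of a nonempty initial set. Put $\phi(B)=\sum_{v\in B}(z_v-\rho)$, so that $\phi\le0$ on initial sets. For blocks $B,B'$ we have $\phi(B\cap B')+\phi(B\cup B')=0$. Both sets are initial, so both terms vanish. By minimality, $B$ and $B'$ are equal or disjoint. For a component $Q$ of $H$, the identity $\phi(B\cap Q)+\phi(B\setminus Q)=0$ shows in the same way that $B$ lies inside or outside $Q$. These facts also hold for the partial order induced on any subset of $V$.

\smallskip\noindent
\textbf{Step 2. Components are ordered separately.}
By Theorem~\ref{thm:sidney} and the disjointness of blocks, $\popt$ is produced as follows. Give each block its lexicographically first optimal list. Output the list with the smallest first label, delete that block, and repeat.

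Suppose that the chosen block lies in a component $Q$. Then the blocks of the remaining part of $Q$ are exactly the current blocks contained in $Q$, so the procedure run on $Q$ alone makes the same choice. By induction, the relative order of $Q$ depends only on the labelled DAG and the interventions within $Q$. Changing one $Y_k$ or deleting one edge therefore affects the edges of only one component of $H$. Thus $f$ is $L$-Lipschitz, where $L(H)$ is the largest number of edges in a component of $H$. This $L$ does not decrease when edges are added.

\smallskip\noindent
\textbf{Step 3. Component sizes.}
The graph $U$ has independent edges of probability at most $2c/d$. Let $M$ be the number of edges in the component of node $1$. Explore this component one node at a time, testing the fewer than $d$ untested pairs at that node. If $M\ge n\ge1$, then the first $n$ steps find at least $n$ edges, because either the exploration has ended or it has reached $n+1$ nodes. Chernoff's bound gives
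\[
\PP(M\ge n)\le\PP\bigl(\mathrm{Bin}(nd,2c/d)\ge n\bigr)\le\eta^n,
\qquad\eta=2c\,e^{1-2c}<1 .
\]
Hence $\EE e^{L(U)/A}\le d\sum_{n\ge0}(\eta e^{1/A})^n\le de^A$ for large enough $A=A(c)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
\textbf{Step 1. Mixing two rules.}
Suppose that two rules have errors $f^+,f^-$ with $\EE f^--\EE f^+=\Omega(d)$. Take an event whose probability stays bounded away from $0$ and $1$. Let $f^*$ be the error of the rule that follows the first rule on this event and the second off it. Suppose that all three errors were within $o(d)$ of their means with probability tending to $1$. Evaluating them on and off the event would give $\EE f^+=\EE f^*+o(d)=\EE f^-+o(d)$, a contradiction. So $(f-\EE f)/d$ fails to tend to $0$ in probability for one of the three rules. The same holds for $g-\EE g$, since \eqref{eq:ratio} gives $\|g-f/\mu\|_2\le\mu^{-1/2}$.

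\smallskip\noindent
\textbf{Step 2. The models.}
Let $X_j=\alpha\sum_{i:(i,j)\in E}X_i$, let the intervention on $k$ set $X_k=2\epsilon/\alpha$, and use the Wasserstein distance. Then $D_{kv}$ is the sum of $2\epsilon\alpha^{\ell-1}$ over the directed paths from $k$ to $v$, where $\ell$ is the length of the path. For $\alpha=1$, full faithfulness holds. For $\alpha=1/(4d)$, restricted faithfulness holds: there are at most $d^{\ell-1}$ such paths of length $\ell$, so $D_{kv}\le2\epsilon/3$ unless $v$ is a child of $k$. In both models, $a(v)=\#\{k\in\cI\setminus\{v\}:D_{kv}>0\}$ counts the intervened ancestors of $v$. It does not decrease along edges.

\smallskip\noindent
\textbf{Step 3. Part (a).}
Start from the lexicographically first maximizer. The first rule sorts each run by increasing $a$, and the second by decreasing $a$. Nodes with equal values keep their relative order. Both rules satisfy Assumption~\ref{ass:tie}, and $f^--f^+$ counts the edges $(i,j)$ within a run that have $a(i)<a(j)$.

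Consider a component of $\cG$ of the form
\[
k\to u\to i\to j\leftarrow i'\leftarrow u'\leftarrow k'
\]
whose intervened nodes are exactly $k$ and $k'$, and apply Lemma~\ref{lem:structure}. In the restricted model, $i$ and $j$ both lie in the run that begins the order. In the full model, the run of $i$ directly follows $k$, that of $i'$ directly follows $k'$, and that of $j$ directly follows one of the two. In either case $j$ shares a run with $i$ or $i'$, while $a(j)=2$ and $a(i)=a(i')=1$. So each such component contributes at least $1$ to $f^--f^+$.

Whatever the times are, any seven nodes can carry this pattern. Therefore
\[
\EE f^--\EE f^+\ge\binom d7\pint^2(1-\pint)^5\Bigl(\frac cd\Bigr)^6\Bigl(1-\frac cd\Bigr)^{7d}=\Omega(d).
\]
Apply Step~1 with the event $\{I_1=1\}$. The mixed rule also satisfies Assumption~\ref{ass:tie}.

\smallskip\noindent
\textbf{Step 4. Part (b).}
Use the full model. The first rule sorts each run of the lexicographically first maximizer by the lexicographically first topological order of $\cG$. It reverses no edge $(i,j)$. For $i\in\cI$, this is Lemma~\ref{lem:structure}(b). For $i\notin\cI$, the run of $i$ either begins the order or directly follows some $u\prec i$, and then also $u\prec j$. So $j$ lies in that run or later, and the sorting puts it after $i$.

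The second rule additionally swaps the ends of every isolated edge that has no intervened end. Both ends lie in the run that begins the order, so the result is still a maximizer. Both rules satisfy Assumption~\ref{ass:local}, and
\[
\EE f^--\EE f^+=\binom d2(1-\pint)^2\,\frac cd\Bigl(1-\frac cd\Bigr)^{2(d-2)}=\Omega(d).
\]
Apply Step~1 with the event that node $1$ is isolated, whose probability tends to $e^{-c}$. This event does not depend on the interventions, so the mixed rule also satisfies Assumption~\ref{ass:local}.
\end{proof}

\end{document}
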